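# The approximability of maximal inner boxes in parametric tolerable solution sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest box with prescribed side ratios inside the tolerable solution set of a linear system whose matrix depends affinely on interval parameters and whose right-hand side consists of independent intervals. Hladík and Popova proved that testing a box for inclusion is co-NP-hard. We determine how well the largest box can be approximated in terms of the relative slack $\theta\in(0,1]$ of its center. For a given center, semidefinite programming achieves every ratio above a constant $\kappa(\theta)$, where $\kappa(1)$ is the Grothendieck constant and $\kappa(\theta)\sim1/\sqrt{2\theta}$ as $\theta\to0$. Assuming the Unique Games Conjecture, a proof of which was recently announced, every smaller ratio is NP-hard, even for one equation. Without that assumption, the ratio $1/(12\sqrt\theta)$ is NP-hard for each fixed $\theta<1/144$, also when the center is free. Hence no constant ratio is achievable unless P = NP. For $n$ unknowns, linear programming achieves the ratio $1+\sqrt{8n}$, while some ratio $n^c$, $c>0$, is unattainable in polynomial time unless 3SAT on $N$ variables is solvable in time $2^{O(N^\gamma)}$ for every $\gamma>0$.

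*Keywords:* interval linear equations, tolerable solution set, inner estimation, hardness of approximation, semidefinite programming.

## 1. Introduction

For an interval vector $\boldsymbol b$, write $b^c$ for its midpoint and $b^\Delta$ for its radius. Absolute values and inequalities act componentwise, $e$ is the all-ones vector, $M_{k*}$ is row $k$ of a matrix $M$, and $t_+=\max\{t,0\}$. Let
$$A(p)=A_0+\sum_{k=1}^Kp_kA_k\in\mathbb R^{m\times n},\qquad p\in\boldsymbol p .$$
We assume that the input data are rational, that $b^\Delta>0$, and that $A(p)$ does not vanish identically on $\boldsymbol p$. The *parametric tolerable solution set* is
$$\Sigma=\{x\in\mathbb R^n\mid A(p)x\in\boldsymbol b\ \text{ for all }p\in\boldsymbol p\}.$$
By [2], it is the polyhedron
$$\ell(x):=|A(p^c)x-b^c|+\sum_{k=1}^Kp_k^\Delta|A_kx|\le b^\Delta .\tag{1}$$

**Definition 1.** Fix a vector $d>0$ of side ratios. The *maximal tolerance* and the *reserve* of $x\in\Sigma$ are
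$$\delta^*(x)=\max\{\delta\ge0\mid[x-\delta d,x+\delta d]\subseteq\Sigma\},\qquad \theta(x)=1-\max_i\frac{\ell_i(x)}{b_i^\Delta}.$$
We put $\delta^*=\max_{x\in\Sigma}\delta^*(x)$. An algorithm has *ratio* $r$ if it returns an inner box of tolerance at least $\delta^*(\tilde x)/r$ around a given center $\tilde x$, or of tolerance at least $\delta^*/r$ when the center is variable.

The reserve is the fraction by which $b^\Delta$ may shrink before $x$ stops being a solution. It is a normalized form of Shary's recognizing functional [3], and its maximum is found by linear programming.

Hladík and Popova [1, Theorem 1] proved that testing $[-e,e]\subseteq\Sigma$ is co-NP-hard for one equation. They gave exponential algorithms for $\delta^*(\tilde x)$ and $\delta^*$, and a polynomial heuristic with no guaranteed ratio.

Their hard instances have reserve 1, and on them the problem is to compute the $\infty\to1$ norm of a matrix. This case is well understood. Semidefinite programming approximates the norm within the Grothendieck constant $K_G<1.79$, see Alon and Naor [4]. Ratios below $\pi/2$ are NP-hard [5]. Raghavendra and Steurer [6] showed that ratios below $K_G$ are NP-hard under Khot's Unique Games Conjecture [7], a proof of which is announced in [8]. For other convex functions on the cube, such as $\|Mz\|_q$ with $2<q<\infty$, hardness beyond every constant is known [9]. Conservative linear and semidefinite reformulations of inequalities like (1) are studied in robust optimization [10, 11].

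In this work we show that reserve 1 is the easiest case, and we extend the result of [6] to every reserve. Section 2 defines $\kappa(\theta)$ and proves the lower bounds. Only the exact lower bound $\kappa(\theta)$ uses the Unique Games Conjecture. Section 3 gives the algorithms and the asymptotics of $\kappa(\theta)$. Section 4 compares the algorithms with the heuristic of [1] on an example.

## 2. Parametric Tolerable Solution Set

Substitute $x+\mathrm{Diag}(d)z$ into row $i$ of (1) and divide by $b_i^\Delta$. The result has the form
$$f(z):=\|w+Mz\|_1\le1,\tag{2}$$
where $w=w^i(x)$ is affine in $x$, the matrix $M=M^i$ does not depend on $x$, and $\|w\|_1\le1-\theta(x)$. Let $\delta(f)=\delta(w,M)$ be the supremum of those $\delta$ for which (2) holds on $[-\delta e,\delta e]$. Then $\delta^*(x)=\min_i\delta(w^i(x),M^i)$.

Replacing scalars by vectors gives the norm
$$\nu(w,M)=\max\sum_k\Big\|w_kv_0+\sum_jM_{kj}v_j\Big\|,$$
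where $v_0,v_1,\dots$ range over the unit ball of a real Hilbert space. By convexity, unit vectors suffice. Put $\hat\delta(w,M)=\sup\{\delta\mid\nu(w,\delta M)\le1\}$, so that $\hat\delta(w,M)\le\delta(w,M)$. Define
$$\kappa(\theta)=\sup\left\{\frac{\delta(w,M)}{\hat\delta(w,M)}\ \middle|\ M\neq0,\ \|w\|_1\le1-\theta\right\},\qquad0<\theta\le1,$$
the supremum being over real data of all sizes. By the definition of the Grothendieck constant, $\kappa(1)=K_G$. Theorem 3 will show that $\kappa(\theta)$ is finite.

Conversely, every inequality (2) can be simulated by one equation.

**Lemma 1.** *Let $F(y)=\|w+My\|_1$ have rational data and $F(0)<1$, and let $\varepsilon\in(0,1)$ be rational. One can construct in polynomial time a single equation with one additional unknown, and a center $\tilde x$, such that for $d=e$*
$$\theta(\tilde x)=1-F(0),\qquad(1-\varepsilon)\min\{1,\delta(F)\}\le\delta^*(\tilde x)\le\delta(F).$$
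*If $F$ is even, then also $\delta^*\le\delta(F)$.*

*Proof.* Put $W=\|w\|_1$ and $T=2/(\varepsilon(1-W))$. With unknowns $(x_0,y)$ and $s=x_0/T$, take
$$Ws+\sum_kp_k(w_ks+M_{k*}y)\in[W-1,W+1],\qquad p_k\in[-1,1],$$
and $\tilde x=(T,0)$. Here $\ell(x_0,y)=W|s-1|+\|sw+My\|_1$, so
$$F(y)\le\ell(x_0,y)\le F(y)+2|s-1|.$$
This gives the reserve and the upper bound. On the cube of radius $(1-\varepsilon)\min\{1,\delta(F)\}$ around $\tilde x$, convexity gives $F(y)\le1-\varepsilon(1-W)$, while $2|s-1|\le\varepsilon(1-W)$. This is the lower bound.

If $F$ is even, then $\{F\le1\}$ is convex and symmetric. Together with any cube, it therefore contains the cube of the same radius centered at $0$. □

### 2.1. Hardness in terms of the reserve

A *unique game* is a bipartite multigraph on $U\cup U'$ in which each edge $(u,u')$ carries a permutation $\pi$ of $\{1,\dots,R\}$. A labeling $L$ satisfies the edge if $\pi(L(u))=L(u')$. The *value* of the game is the largest fraction of edges satisfied by a labeling. Consider the statement

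> UG($c$): for every $s>0$ there is $R$ such that it is NP-hard to distinguish games of value at least $c$ from games of value at most $s$.

It holds for $c<1/2$ by the 2-to-2 Games Theorem, completed by Khot, Minzer and Safra [12]. The Unique Games Conjecture asserts it for all $c<1$.

We also need the invariance principle. Fix $\rho\in(0,1)$. For a multilinear polynomial $Q(x)=\sum_Sq_S\prod_{i\in S}x_i$ in $R$ variables, put
$$\|Q\|^2=\sum_Sq_S^2,\qquad I_i(Q)=\sum_{S\ni i}\rho^{2|S|}q_S^2 .$$
For a random variable $X$, let $\mathbf X$ denote a vector of $R$ independent copies of $X$. Let $\mathbf G$ be a standard Gaussian vector in $\mathbb R^R$.

**Lemma 2** ([13])**.** *Let $X$ take finitely many values and have mean 0 and variance 1. For each $\varepsilon>0$ there is $\tau>0$, independent of $R$, with the following property. If $\|Q\|\le a$ and $I_i(Q)\le\tau a^2$ for all $i$, then every 1-Lipschitz function $\psi$ satisfies*
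$$|\mathbb E\,\psi(Q(\rho\mathbf X))-\mathbb E\,\psi(Q(\rho\mathbf G))|\le\varepsilon a .$$

*Proof.* Scale so that $a=1$. Dropping the terms of $Q(\rho x)$ of degree above $D$ costs at most $\rho^D$ in $L_2$. Fix $D$ large. If the remaining polynomial has very small variance, the claim is immediate.

Otherwise, normalize it and apply [13, Theorem 2.1]. That theorem says that for a multilinear polynomial of degree $D$ and variance 1, with $\sum_{S\ni i}q_S^2\le\tau'$ for all $i$, the distribution functions at $\mathbf X$ and $\mathbf G$ differ uniformly by $O_X(D\tau'^{1/(8D)})$. By Chebyshev's inequality, their $L_1$ distance then tends to 0 with $\tau'$. This distance bounds the difference of expectations of 1-Lipschitz functions. □

**Theorem 1.** *Fix $\theta\in(0,1]$. Consider systems with one equation and $d=e$, given together with a point $\tilde x$ of reserve at least $\theta$.*

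1. *Assuming the Unique Games Conjecture, approximating $\delta^*(\tilde x)$ within any fixed ratio $r<\kappa(\theta)$ is NP-hard.*
2. *Unconditionally, if $\theta<1/144$, then approximating $\delta^*(\tilde x)$ within $1/(12\sqrt\theta)$ is NP-hard, and so is approximating $\delta^*$ within this ratio.*

The proof follows the scheme of [6], which converts an instance with a semidefinite gap into a reduction from unique games. Here the conversion must also preserve the value at the center. This is achieved by evaluating Fourier expansions at asymmetric two-point variables, one for each row of $M$.

*Proof.* **Construction.** Start from a fixed function $f(z)=\|w+Mz\|_1$ of $J$ variables and a number $\delta_0>0$ such that
$$\|w\|_1\le1-\theta,\qquad\delta(w,M)=1,\qquad\nu(w,\delta_0M)>1.\tag{3}$$
Choose unit vectors $v_0,\dots,v_J$ witnessing the last inequality. After a small perturbation, $v_j=\alpha_jv_0+\beta_jv_j'$, where $v_j'\perp v_0$ are unit vectors and $\beta_j=(1-\alpha_j^2)^{1/2}>0$. Write
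$$w_kv_0+\delta_0\sum_jM_{kj}v_j=\mu_kv_0+\sigma_k\omega_k$$
with $\sigma_k\ge0$ and unit vectors $\omega_k\perp v_0$. For $r_{kj}=\langle\omega_k,v_j'\rangle$ we have
$$\mu_k=w_k+\delta_0M_{k*}\alpha,\qquad\sigma_k=\delta_0\sum_jM_{kj}\beta_jr_{kj}.$$

If $\sigma_k>0$, define a random variable $X_k$ by requiring that $\mu_k+\sigma_kX_k$ take the two values $\pm(\mu_k^2+\sigma_k^2)^{1/2}$ and have mean $\mu_k$. If $\sigma_k=0$, let $X_k$ be a uniform sign. In both cases $X_k$ has mean 0 and variance 1, and
$$\sum_k\mathbb E|\mu_k+\sigma_kX_k|=\sum_k(\mu_k^2+\sigma_k^2)^{1/2}>1.\tag{4}$$

For a tuple $h=(h_1,\dots,h_J)$ of real functions on $\{\pm1\}^R$, let $Q_j$ be the multilinear polynomial with $h_j(\xi)=Q_j((\xi-\alpha_je)/\beta_j)$. It depends linearly on $h_j$. Put
$$\Psi(h)=\sum_k\mathbb E\Big|w_k+\sum_jM_{kj}Q_j(\rho r_{kj}\mathbf X_k)\Big|.$$

Given a unique game, the unknowns $y$ are the values of such tuples $y^{u'}$, one for each $u'\in U'$. For $u\in U$, let $y^u(\xi)$ be the average of $y^{u'}(\xi\circ\pi^{-1})$ over the edges at $u$. With $u$ the endpoint of a uniformly random edge, define
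$$F(y)=\mathbb E_u\Psi(y^u).$$
This function has the form (2), it has polynomial size for fixed $R$, and $F(0)=\|w\|_1$.

**Games of value at least $c$.** Let $L$ be an optimal labeling and $\lambda>0$. Put $y_j^{u'}(\xi)=\lambda\delta_0\xi_{L(u')}$. The polynomials of $y^u$ are
$$Q_j(x)=\lambda\delta_0\Big(\alpha_j+\beta_j\sum_i\gamma_{ui}x_i\Big),$$
where $\gamma_{ui}$ is the fraction of edges at $u$ with $\pi(i)=L(u')$. In particular, $\mathbb E_u\gamma_{u,L(u)}\ge c$.

Apply Jensen's inequality first to the coordinates $i\neq L(u)$ and then to $u$. Since $\mathbb E|\mu+tX_k|$ is nondecreasing in $t\ge0$, we obtain
$$\|y\|_\infty=\lambda\delta_0,\qquad F(y)\ge\sum_k\mathbb E\big|w_k+\lambda\delta_0M_{k*}\alpha+\lambda\rho c\,\sigma_kX_k\big|.\tag{5}$$

**Games of value at most $s$.** Put $B=\sum_{k,j}|M_{kj}|$ and fix $\varepsilon>0$. Let $X_j'=(\xi-\alpha_j)/\beta_j$, where $\xi$ is a random sign of mean $\alpha_j$. Take $\tau$ from Lemma 2, valid for all $X_k$ and all $X_j'$.

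Let $h$ have values in $[-1,1]$. Parseval's identity gives $\|Q_j\|\le1$. Hence $P_k(x)=\sum_jM_{kj}Q_j(r_{kj}x)$ satisfies $\|P_k\|\le\|M_{k*}\|_1$, and so $\Psi(h)\le1+B$.

Call $h$ *regular* if $I_i(Q_j)\le\tau$ for all $i,j$. We claim that
$$\Psi(h)\le1+2\varepsilon B\quad\text{for regular }h.\tag{6}$$
Take independent standard Gaussian vectors $g_1,\dots,g_R$ in the span of all $v_j'$ and $\omega_k$, and put
$$\mathbf G_k=(\langle\omega_k,g_i\rangle)_{i\le R},\qquad Z_j=Q_j\big((\rho\langle v_j',g_i\rangle)_{i\le R}\big).$$
Multilinearity gives $\mathbb E[Z_j\mid\mathbf G_k]=Q_j(\rho r_{kj}\mathbf G_k)$. The triangle inequality gives $I_i(P_k)\le\tau\|M_{k*}\|_1^2$. By Lemma 2 and Jensen's inequality,
$$\Psi(h)\le\sum_k\mathbb E|w_k+P_k(\rho\mathbf G_k)|+\varepsilon B\le\mathbb Ef(Z)+\varepsilon B .$$

The number $Q_j(\rho\mathbf X_j')$ is the value of the multilinear extension of $h_j$ at a point $\rho\xi+(1-\rho)\alpha_je$ of the unit cube, so it lies in $[-1,1]$. Lemma 2 with $\psi(t)=(|t|-1)_+$ therefore gives $\mathbb E(|Z_j|-1)_+\le\varepsilon$. Since $f\le1$ on the unit cube, $\mathbb Ef(Z)\le1+\varepsilon B$. This proves (6).

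Now let $\|y\|_\infty\le1$, and denote the polynomials of $y^u$ and $y^{u'}$ by $Q_j^u$ and $Q_j^{u'}$. With $C=\max_{t\in\mathbb N}t\rho^{2t}$ we have $\sum_iI_i(Q_j^{u'})\le C$. We may therefore label $u'$ at random, choosing $i$ with probability at least $\sum_jI_i(Q_j^{u'})/(JC)$.

If $y^u$ is not regular, label $u$ by an $i$ with $I_i(Q_j^u)>\tau$ for some $j$. By convexity of $I_i$, the average of $I_{\pi(i)}(Q_j^{u'})$ over the edges at $u$ exceeds $\tau$. So a random edge at $u$ is satisfied with probability at least $\tau/(JC)$. It follows that $y^u$ is irregular with probability at most $sJC/\tau$, and
$$F(y)\le1+\eta,\qquad\eta=2\varepsilon B+(1+B)sJC/\tau .$$
Since $F(0)\le1-\theta$, convexity gives
$$\delta(F)\ge\theta/(\theta+\eta).\tag{7}$$
Choosing first $\varepsilon$ and then $s$ makes this bound arbitrarily close to 1. The number $R$ is chosen last.

**Rational data.** At this point $\Psi$ is a fixed function of the form (2). Round its coefficients to rationals, rounding the constant terms toward zero. This does not increase $F(0)$. On any fixed cube it changes $F$ arbitrarily little, uniformly over all games. Thus the gaps obtained below survive the rounding.

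**Part 1.** By the definition of $\kappa(\theta)$, after scaling $M$, we can satisfy (3) with $\delta_0<1/r$. Take $\lambda=1$. By (4), the bound in (5) exceeds 1 when $\rho$ and $c$ are close enough to 1. So $\delta(F)\le\delta_0$ for games of value at least $c$, whereas (7) holds for games of value at most $s$. Apply UG($c$) and Lemma 1.

**Part 2.** Take
$$f(z)=\tfrac12|1-\theta+z|+\tfrac12|1-\theta-z|=\max\{1-\theta,|z|\},\tag{8}$$
with $\delta_0=\sqrt{2\theta}$ and $v_1\perp v_0$. Then $\alpha=0$, and the sum in (4) equals $\sqrt{1+\theta^2}$. Put $c=1/3$, $\rho=3/4$ and $\lambda=4$.

For a game of value at least $c$, (5) gives a point $y$ with $\|y\|_\infty=4\sqrt{2\theta}$ and $F(y)\ge\sqrt{1+\theta^2}$. Since $f\ge f(0)$, Jensen's inequality gives $F\ge F(0)$ everywhere. Convexity gives $F(2y)\ge2F(y)-F(0)$. Hence the even function $\bar F(y)=\frac12(F(y)+F(-y))$ satisfies $\bar F(2y)\ge\sqrt{1+\theta^2}$, and
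$$\delta(\bar F)\le8\sqrt{2\theta}<12\sqrt\theta .$$
For a game of value at most $s$, (7) also holds for $\bar F$. Apply UG($1/3$) and Lemma 1 to $\bar F$. □

**Corollary 1.** *Unless P = NP, no polynomial algorithm has a constant ratio for $\delta^*(\tilde x)$ or for $\delta^*$, even for one equation and $d=e$.*

### 2.2. Hardness in terms of $n$

When the reserve is unrestricted, a stronger complexity assumption forces the ratio to grow polynomially with the number of unknowns.

**Theorem 2.** *Suppose that, for some $\gamma>0$, 3SAT on $N$ variables cannot be decided in deterministic time $2^{O(N^\gamma)}$. Then there is $c>0$ such that no algorithm polynomial in the input size has ratio $O(n^c)$ for $\delta^*(\tilde x)$ or for $\delta^*$, even for one equation and $d=e$.*

We use the line-point test in the following form [14, Theorem 1.5]. There is a constant $\tau_0\in(0,1]$, which may be taken rational, with this property. Let $\varepsilon>(g/q)^{\tau_0}$, and assign a univariate polynomial of degree at most $g$ to each line of an affine space over $\mathbb F_q$. If a function $\varphi$ agrees with this assignment on at least a $3\varepsilon$ fraction of incident line-point pairs, then it agrees with one polynomial of total degree at most $g$ on at least a $2\varepsilon$ fraction of points.

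The first two steps below are a standard low-degree proof system, in the manner of [15, 16]. The third step turns it into an inner box problem.

*Proof.* **Encoding.** Fix an integer $D>7/\gamma$ and let $N$ be large. Put $h=\lceil N^{1/D}\rceil$, $k=3D+3$ and $g=3kh$. Let $q$ be the least power of two with $q\ge g^2$, and let $\mathbb F=\mathbb F_q$. Choose $H\subset\mathbb F$ of size $h$ containing 0 and 1, and index the Boolean variables by points of $H^D$.

Encode a clause by $\zeta=(z_1,z_2,z_3,s_1,s_2,s_3)\in H^k$, meaning that some variable $z_i$ has the value $s_i$. Let $\Phi$ be the polynomial of individual degrees below $h$ that equals the indicator of the clause set on $H^k$. Put $Z(t)=\prod_{a\in H}(t-a)$, and fix distinct nonzero $t_1,\dots,t_k\in\mathbb F$. For a polynomial $P$ of degree at most $g$ on $\mathbb F^{k+1}$, define
$$T_P(\zeta)=\Phi(\zeta)\prod_{i=1}^3\big(P(z_i,0)-s_i\big)-\sum_{j=1}^kZ(\zeta_j)P(\zeta,t_j),\tag{9}$$
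where $(z_i,0)$ is padded with zeros. The degree of $T_P$ is at most $4g$.

If the formula is satisfiable, interpolate a satisfying assignment by a polynomial $P_0$ of individual degrees below $h$. Then $\Phi\prod_i(P_0(z_i)-s_i)$ vanishes on $H^k$. Successive division writes it as $\sum_jZ(\zeta_j)P_j(\zeta)$ with $\deg P_j\le2kh$. Interpolating $P(\zeta,0)=P_0(z_1)$ and $P(\zeta,t_j)=P_j(\zeta)$ in the last variable gives a $P$ of degree at most $g$ with $T_P\equiv0$.

Conversely, if $T_P\equiv0$, then the values $P(z,0)$ lying in $\{0,1\}$ already satisfy all clauses. For an unsatisfiable formula, every $T_P$ therefore vanishes on at most a $4g/q$ fraction of $\mathbb F^k$.

For $u=(\zeta,r_1,r_2)\in\mathbb F^k\times(\mathbb F^{k+1})^2$, let $\Lambda_u:\mathbb F^7\to\mathbb F^{k+1}$ be the linear map with columns
$$(z_1,0),\ (z_2,0),\ (z_3,0),\ (\zeta,0),\ (0,1),\ r_1,\ r_2 .$$
Let $e_1,\dots,e_7$ be the standard basis of $\mathbb F^7$. A polynomial $S$ of degree at most $g$ on $\mathbb F^7$ is *admissible* for $u$ if (9) vanishes with $S(e_i)$ in place of $P(z_i,0)$ and $S(e_4+t_je_5)$ in place of $P(\zeta,t_j)$. Thus $P\circ\Lambda_u$ is admissible exactly when $T_P(\zeta)=0$. The polynomial $S(a)=s_1a_1$ is always admissible.

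**Agreement.** Put $\varepsilon=q^{-\tau_0/5}$, so that $\varepsilon>(g/q)^{\tau_0}$ and $g/q=o(\varepsilon^2)$. We claim that for an unsatisfiable formula, any admissible $S_u$ and any $\varphi:\mathbb F^{k+1}\to\mathbb F$ satisfy
$$\Pr_{u,\,a\in\mathbb F^7}[S_u(a)=\varphi(\Lambda_ua)]\le4\varepsilon.\tag{10}$$

List the polynomials of degree at most $g$ that agree with $\varphi$ on at least an $\varepsilon$ fraction of points. Two distinct polynomials agree on at most a $g/q$ fraction, so by inclusion-exclusion the list has at most $2/\varepsilon$ members. For each member $P$, we have $S_u(a)=P(\Lambda_ua)$ with probability at most $4g/q+g/q$. The points at which $\varphi$ agrees with a member therefore contribute $o(\varepsilon)$ to (10).

Replace the values of $\varphi$ at those points by independent random values. A fixed polynomial matches $\varepsilon q^{k+1}$ or more of the new values with probability $\exp(-\Omega(\varepsilon q^{k+1}))$, and there are at most $q^{(g+1)^{k+1}}$ polynomials. So some outcome $\varphi'$ has agreement below $2\varepsilon$ with all of them.

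For uniform $u,a,a'$, the pair $(\Lambda_ua,\Lambda_ua')$ is within $O(1/q)$ of uniform in total variation, because $r_1,r_2$ are uniform. The polynomials $t\mapsto S_u(a+ta')$ give a randomized assignment to the corresponding lines. By the line-point test, $\Pr[S_u(a)=\varphi'(\Lambda_ua)]\le3\varepsilon+O(1/q)$. This proves (10).

**The inequality.** Let $(\chi_{b\xi})_{b,\xi\in\mathbb F}$ be a $\pm1$ Hadamard matrix. Take real unknowns $y_{x\xi}$, where $x\in\mathbb F^{k+1}$ and $\xi\in\mathbb F$, and the linear forms
$$c_x(b)=\frac1q\sum_\xi\chi_{b\xi}y_{x\xi},\qquad L_{u,S}(y)=\mathbb E_a\,c_{\Lambda_ua}(S(a)).$$
Choose a rational $\eta\in[2\varepsilon^{1/4},3\varepsilon^{1/4}]$ and impose
$$\mathbb E_u\sum_{S\text{ admissible}}\big(|L_{u,S}(y)|-\eta\big)_+\le\eta.\tag{11}$$
Since $(|t|-\eta)_+=\frac12|\eta+t|+\frac12|\eta-t|-\eta$, this is an inequality $F(y)\le1$ of the form (2), with $F$ even and $F(0)<1$.

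If the formula is satisfiable, take $P$ with $T_P\equiv0$ and put $y_{x\xi}=\delta\chi_{P(x)\xi}$. Then $L_{u,P\circ\Lambda_u}(y)=\delta$ for all $u$. Hence $\delta(F)\le2\eta$.

Suppose the formula is unsatisfiable and $\|y\|_\infty\le1$. Then $\sum_bc_x(b)^2\le1$, so we may choose $\varphi(x)=b$ with probability at least $c_x(b)^2$. Jensen's inequality and (10) give
$$\mathbb E_u\max_SL_{u,S}(y)^2\le4\varepsilon .$$
Suppose that, for a given $u$, exactly $t$ admissible polynomials have $|L_{u,S}(y)|>\eta$. Let $t_{ab}$ count those among them with $S(a)=b$. By Cauchy–Schwarz,
$$t\eta\le\mathbb E_a\sum_b|c_{\Lambda_ua}(b)|\,t_{ab}\le\Big(\mathbb E_a\sum_bt_{ab}^2\Big)^{1/2}\le(t+t^2g/q)^{1/2}.$$
Hence $t\le2/\eta^2$. As $(|L|-\eta)_+\le L^2/\eta$, the left side of (11) is at most $8\varepsilon/\eta^3\le\eta$. Thus $\delta(F)\ge1$.

Lemma 1 now yields one equation with $n=q^{k+2}+1$ unknowns and a gap $\Omega(q^{\tau_0/20})$. It is constructed in time $q^{O(g^7)}=2^{O(N^{7/D}\log N)}=2^{o(N^\gamma)}$. Any positive $c<\tau_0/(20(k+2))$ has the required property. □

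**Remark 1.** In these instances $K$ is superpolynomial in $n$. Theorem 2 does not assert a gap polynomial in the total input size.

## 3. Polynomial Approaches

### 3.1. Semidefinite programming

We first estimate $\kappa(\theta)$. Suppose that (2) holds on $[-e,e]$, and put $W=\|w\|_1$ and $u=1-W$. Averaging $f(z)$ and $f(-z)$ gives
$$\sum_k\big(|M_{k*}z|-|w_k|\big)_+\le u\qquad\text{for all }z\in[-e,e].\tag{12}$$
The next lemma transfers (12) to vectors. It adapts the classical truncation proof of Grothendieck's inequality, see [4, 17].

**Lemma 3.** *Assume (12). Let $t\ge2$ and $\lambda=1-\sqrt2/t^2$, and let $q=\Pr[|G|\ge t]$ for a standard Gaussian $G$. For vectors $v_j$ of norm at most 1, the numbers $\sigma_k=\|\sum_jM_{kj}v_j\|$ satisfy*
$$\sum_k(\lambda\sigma_k-|w_k|)_+\le u/q .$$

*Proof.* Fix a set $I$ of rows. Let $S$ be the supremum of $\sum_{k\in I}\sigma_k$ over all such systems of vectors. Represent a given system by centered jointly Gaussian variables $G_j$ with the same inner products. Write $G_j=tz_j+r_j$, where $z_j$ is the point of $[-1,1]$ nearest to $G_j/t$.

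From $\Pr[|G|\ge t+s]\le qe^{-ts}$ we get $\mathbb Er_j^2\le2q/t^2$. Viewing the $r_j$ as vectors in $L_2$, we conclude that
$$\sum_{k\in I}\|M_{k*}r\|_{L_2}\le\sqrt{2q}\,S/t .$$

If $\sigma_k>0$, the event $|\sum_jM_{kj}G_j|\ge t\sigma_k$ has probability $q$. Integrating over it and using Cauchy–Schwarz gives
$$tq\sigma_k\le tq|w_k|+t\,\mathbb E(|M_{k*}z|-|w_k|)_++\sqrt q\,\|M_{k*}r\|_{L_2}.$$
This also holds when $\sigma_k=0$. Sum over $I$, use (12), and take the supremum. The result is $\lambda S\le\sum_{k\in I}|w_k|+u/q$. Since $I$ is arbitrary, the lemma follows. □

**Theorem 3.** *For $0<\theta\le1$,*
$$\frac1{\sqrt{\theta(2-\theta)}}\le\kappa(\theta)\le\frac{1.1}{\sqrt\theta}+36 .$$
*Moreover, $\sqrt{2\theta}\,\kappa(\theta)\to1$ as $\theta\to0$.*

*Proof.* For (8) we have $\delta(w,M)=1$. The parallelogram law gives $\nu(w,\delta M)=((1-\theta)^2+\delta^2)^{1/2}$, attained at $v_1\perp v_0$. This proves the lower bound.

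For the upper bound, scale $M$ so that $\delta(w,M)=1$. Then (12) holds with $u\ge\theta$. Given unit vectors, write $v_j=\alpha_jv_0+v_j^\perp$ with $v_j^\perp\perp v_0$. For $0<\delta<1$,
$$w_kv_0+\delta\sum_jM_{kj}v_j=\delta(w_k+M_{k*}\alpha)v_0+\Big[(1-\delta)w_kv_0+\delta\sum_jM_{kj}v_j^\perp\Big].$$
The norms of the first terms sum to $\delta f(\alpha)\le\delta$. Lemma 3, applied to the $v_j^\perp$, gives $\lambda\sigma_k\le|w_k|+a_k$ with $a_k\ge0$ and $\sum_k a_k\le u/q$.

Put $s=\delta/(\lambda(1-\delta))$. The norms of the brackets sum to at most
$$(1-\delta)\Big(W\sqrt{1+s^2}+\frac{su}q\Big)\le(1-\delta)\Big(W+u\Big(\frac{s^2}{2\theta}+\frac sq\Big)\Big).$$
Choose $\delta$ so that $1/s=1/\sqrt{2\theta}+1/q$. Then $s^2/(2\theta)+s/q\le1$, and hence $\nu(w,\delta M)\le1$. Consequently
$$\kappa(\theta)\le\frac1\delta=1+\frac1\lambda\Big(\frac1{\sqrt{2\theta}}+\frac1q\Big).$$
For $t=2$ we have $\lambda>0.646$ and $q>0.045$, which gives the stated bound. Letting first $\theta\to0$ and then $t\to\infty$ gives the limit. □

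By semidefinite duality, $\nu(w,\delta M)\le1$ holds exactly when there are vectors $y,y'$ with
$$\begin{pmatrix}\mathrm{Diag}(y)&(w\ \ \delta M)\\(w\ \ \delta M)^\top&\mathrm{Diag}(y')\end{pmatrix}\succeq0,\qquad e^\top y+e^\top y'\le2 .$$
Therefore
$$\max\delta;\quad\nu(w^i(x),\delta M^i)\le1,\quad i=1,\dots,m,\tag{13}$$
is a semidefinite program of polynomial size, whether $x$ is fixed or variable. Every feasible pair with $\delta\ge0$ defines an inner box.

**Proposition 1.** *Fix $\theta\in(0,1]$. For any number of equations, the following ratios are achievable in polynomial time.*

1. *(Symmetric boxes.) Every $r>\kappa(\theta)$ for $\delta^*(\tilde x)$, provided that $\theta(\tilde x)\ge\theta$.*
2. *(Variable centers.) Every $r>2\kappa(\theta/2)$ for $\delta^*$, provided that some point has reserve at least $\theta$.*

*Proof.* For $x=\tilde x$, the value of (13) is at least $\delta^*(\tilde x)/\kappa(\theta)$ by the definition of $\kappa$.

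For variable $x$, let $x^\circ$ maximize the reserve and let $x^*$ attain $\delta^*$. By convexity, their midpoint has reserve at least $\theta/2$ and maximal tolerance at least $\delta^*/2$. So the value of (13) is at least $\delta^*/(2\kappa(\theta/2))$.

Both $x^\circ$ and $x^*$ solve linear programs whose rows have polynomial encoding length. We may thus confine (13) to a ball of radius $2^{\mathrm{poly}}$. The point $(x^\circ,0)$, respectively $(\tilde x,0)$, satisfies all constraints with slack $\theta$. Hence it is the center of a feasible ball of radius $2^{-\mathrm{poly}}$, and the optimal value is at least $2^{-\mathrm{poly}}$. The norm $\nu$ can be evaluated to any precision in polynomial time. The ellipsoid method [18] therefore finds a feasible point whose value is within any fixed relative error of the optimum. □

### 3.2. Linear programming

A ratio independent of the reserve is obtained by bounding each absolute value in (2) by an affine function, as in [10]. Square-root guarantees for such affine rules are familiar in robust optimization [19]. We include the short argument for our setting, as a counterpart to Theorem 2.

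For each equation introduce scalars $y_k$ and row vectors $\xi_k$, and impose
$$y_k\ge sw_k+\|s\delta M_{k*}-\xi_k\|_1\quad(s=\pm1),\qquad\sum_ky_k+\Big\|\sum_k\xi_k\Big\|_1\le1.\tag{14}$$
Maximizing $\delta$ subject to (14) is a linear program of polynomial size, for fixed or variable $x$.

**Proposition 2.** *This linear program has ratio $1+\sqrt{8n}$, both for $\delta^*(\tilde x)$ and for $\delta^*$.*

*Proof.* By (14), $|w_k+\delta M_{k*}z|\le y_k+\xi_kz$ on $[-e,e]$. Summing over $k$ shows that the resulting box is inner.

After scaling $M$, it remains to show that (14) is feasible for $\delta=1/(1+\sqrt{8n})$ whenever (2) holds on $[-e,e]$. Choose signs $s_k$ with $s_kw_k=|w_k|$. From $W+\sum_ks_kM_{k*}z\le f(z)\le1$ we get $\|\sum_ks_kM_{k*}\|_1\le u$.

For uniform $z\in\{\pm1\}^n$, Khintchine's inequality [20] gives
$$\mathbb E|M_{k*}z|\ge\|M_{k*}\|_2/\sqrt2\ge\|M_{k*}\|_1/\sqrt{2n}.$$
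By (12) and Jensen's inequality, $\sum_k(\|M_{k*}\|_1/\sqrt{2n}-|w_k|)_+\le u$. Put
$$\xi_k=s_k\delta M_{k*},\qquad y_k=|w_k|+2(\delta\|M_{k*}\|_1-|w_k|)_+ .$$
The first constraints in (14) hold. Since $\delta\sqrt{2n}\le1$, the left side of the last constraint is at most $W+2\delta\sqrt{2n}\,u+\delta u=1$. □

## 4. Example

**Example 1.** Apply the construction of Lemma 1 to (8), with $\theta<1$, and let $T\to\infty$. This gives one equation with two unknowns and two parameters, for which $\delta^*(\tilde x)\to1$.

By [1, Proposition 3], the heuristic of [1] returns at a center $x$ the tolerance
$$\frac{1-\ell(x)}{1+2(1-\theta)/T}.$$
Since $\ell\ge1-\theta$ everywhere, this is at most $\theta$ for every center. So the heuristic has no bounded ratio even for $n=2$.

At $\tilde x$, the value of (13) tends to $\sqrt{\theta(2-\theta)}$, and (14) returns at least $\delta^*(\tilde x)/5$. This small instance is thus easy for the linear program. The reduction in Theorem 1(2) turns its semidefinite gap, up to a constant factor, into an NP-hard gap on larger instances.

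## 5. Conclusion

For a given center of reserve at least $\theta$, the approximation threshold of the maximal inner box with prescribed side ratios is exactly $\kappa(\theta)\sim1/\sqrt{2\theta}$, provided that the Unique Games Conjecture holds and P ≠ NP. Under P ≠ NP alone, the threshold is $\Theta(\theta^{-1/2})$, for both given and variable centers. All lower bounds hold for one equation, the class treated in [1, Theorem 1].

Two questions remain open. One is the exact threshold for variable centers. The other is the best exponent of $n$, which is at most $1/2$ by Proposition 2 and positive under the assumption of Theorem 2.

## References

[1] M. Hladík, E. D. Popova, Maximal inner boxes in parametric AE-solution sets with linear shape, Appl. Math. Comput. 270 (2015) 606–619.

[2] E. D. Popova, Explicit description of AE solution sets for parametric linear systems, SIAM J. Matrix Anal. Appl. 33 (2012) 1172–1189.

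[3] S. P. Shary, Solving the linear interval tolerance problem, Math. Comput. Simulation 39 (1995) 53–85.

[4] N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006) 787–803.

[5] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, Theory Comput. 13 (2017).

[6] P. Raghavendra, D. Steurer, Towards computing the Grothendieck constant, in: Proc. SODA, 2009.

[7] S. Khot, On the power of unique 2-prover 1-round games, in: Proc. STOC, 2002.

[8] OpenAI, The Unique Games Theorem, preprint, September 2026, github.com/openai/math.

[9] A. Bhaskara, A. Vijayaraghavan, Approximating matrix p-norms, in: Proc. SODA, 2011.

[10] B. L. Gorissen, D. den Hertog, Robust counterparts of inequalities containing sums of maxima of linear functions, Eur. J. Oper. Res. 227 (2013) 30–43.

[11] A. Ardestani-Jaafari, E. Delage, Robust optimization of sums of piecewise linear functions with application to inventory problems, Oper. Res. 64 (2016) 474–494.

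[12] S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Ann. of Math. 198 (2023) 1–92.

[13] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010) 295–341; arXiv:math/0503503.

[14] P. Harsha, M. Kumar, R. Saptharishi, M. Sudan, An improved line-point low-degree test, in: Proc. FOCS, 2024; arXiv:2311.12752.

[15] S. Arora, M. Sudan, Improved low-degree testing and its applications, Combinatorica 23 (2003) 365–426.

[16] E. Ben-Sasson, M. Sudan, Short PCPs with polylog query complexity, SIAM J. Comput. 38 (2008) 551–607.

[17] J. Diestel, H. Jarchow, A. Tonge, Absolutely Summing Operators, Cambridge University Press, 1995.

[18] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[19] D. Bertsimas, V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, Math. Program. 134 (2012) 491–531.

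[20] S. J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976) 197–208.
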